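# EFFICIENT RANDOMIZED CONFIDENCE LIMITS FOR QUANTILES FROM RIGHT-CENSORED DATA WITH EXPONENTIALLY SMALL COVERAGE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized confidence intervals and simultaneous bands are constructed for the quantiles of a continuous lifetime distribution when the censoring times are independent of the lifetimes. No smoothness is assumed. Once the sample size $n$ exceeds a large threshold that depends on neither distribution, the coverage probability is never below the nominal level. It exceeds that level by at most the probability that fewer than $n^{0.98}$ items are at risk at the largest quantile considered. Under random censorship this excess is at most $(1-\eta)^ne^{o(n)}$, where $\eta$ is the probability of being at risk there. If follow-up also extends past that quantile, the limits agree to first order with the usual Gaussian ones. For a single quantile, the exponential order is best possible among consistent confidence sets. In particular, no consistent confidence set is exactly distribution-free.

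*Key words:* Right-censoring; Percentiles; Coverage accuracy; Confidence bands; Bandwidth selection; Similar tests.

## 1. INTRODUCTION

A percentile estimated from a life test can serve as a guarantee time only if a reliable confidence statement goes with it. For a complete sample from a continuous distribution, order statistics supply such statements, and randomization makes their level exact (Zieliński and Zieliński, 2005). Distribution-free intervals also exist under progressive Type II censoring (Guilbaud, 2001). Under random censorship, however, the unknown censoring distribution enters the law of the usual statistics.

Most procedures for this case rest on large-sample approximations. Brookmeyer and Crowley (1982) inverted tests based on the product-limit (PL) estimator, and Hall and Wellner (1980) and Nair (1984) gave simultaneous bands. Bootstrap methods were developed by Efron (1981), Akritas (1986), and Doss and Gill (1992). Padgett and Thombs (1988) inverted a kernel-smoothed PL estimator, chose its bandwidth by resampling, and formed percentile intervals from the resamples. They did not determine the coverage error.

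Refinements were proposed by Strawderman, Parzen and Wells (1997), Barber and Jennison (1999), and Ren (2008). The accuracy guarantees in this literature are powers of $n$. Ren, for example, obtains at least $O(n^{-1/2})$ under right censoring, and for uncensored data with a smooth density Chen and Hall (1993) reach $O(n^{-2})$. Other work seeks conservative coverage. It includes the exponential inequality of Bitouzé, Laurent and Massart (1999), the beta product procedure of Fay, Brittain and Proschan (2013), and, for a known censoring law, the bands of Hultberg, Zachariah and Ribeiro (2026).

This paper asks how much exactness censoring really destroys. Let $\eta$ be the probability that an item is at risk at the quantile. For continuous lifetime distributions, the best worst-case coverage error of a consistent, possibly randomized, confidence set is shown to lie for large $n$ between
$$e^{-Cn\eta}\qquad\text{and}\qquad (1-\eta)^ne^{o(n)},$$
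with $C$ as in Theorem 3. Apart from the factor $e^{o(n)}$, the upper bound is the probability that *nobody* is at risk. It is attained by intervals that never undercover and, when follow-up extends past the quantile, lose nothing in first-order length. The upper bound also holds for simultaneous bands.

Several classical ideas are used. Unbiased estimation by undoing a convolution goes back to Kolmogorov (1950), and the martingale approach to hazards to Aalen (1978). A pilot sample is used as in Stein (1945) and averaged out as in Blackwell (1947). Analytic continuation as an obstruction to similar tests is a theme of Linnik (1968). The main new step is to allow negative probabilities, which makes the distribution theory exact for every bandwidth, and then to show that they cancel on every possible sample.

The basic kernel is defined in Section 2 and the confidence limits in Section 3. The results are stated in Section 4 and proved in the Appendix.

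## 2. NOTATION AND PRELIMINARIES

Let the lifetimes $X_1^0,\dots,X_n^0\ge0$ be independent with continuous distribution function $F_0$, quantile function $Q$, and cumulative hazard $\Lambda=-\log(1-F_0)$. The vector of censoring times $(U_1,\dots,U_n)\in[0,\infty]^n$ is independent of the lifetimes and otherwise arbitrary, so fixed constants are allowed. *Random censorship* means that the $U_i$ are a random sample from a distribution $H$. One observes
$$X_i=\min(X_i^0,U_i),\qquad \Delta_i=1(X_i^0\le U_i).$$
Uncensored observations are called deaths. Almost surely they are positive and distinct, and only such samples are considered.

Fix $0<\alpha<1$ and $0<p_0\le p_1<1$. Limits are sought for $Q(p)$ simultaneously over $p\in[p_0,p_1]$. The case $p_0=p_1$ gives an interval for one quantile. Write $q=-\log(1-p)$, and similarly $q_0,q_1$. Then
$$t\ge Q(p)\iff\Lambda(t)\ge q. \tag{2.1}$$
The following constants are used throughout:
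$$\varepsilon=n^{-0.02},\quad d=n^{-0.6},\quad b=(\log n)^{1/3},\quad m=\lceil n^{0.9}\rceil,\quad k=\lceil(q_1+\varepsilon)/d\rceil .$$

For $A\subset\{1,\dots,n\}$, let $Y_A(t)=\#\{i\in A:X_i\ge t\}$, and let $N_A(t)$ count the deaths of $A$ up to time $t$. The Nelson–Aalen estimator is $\hat\Lambda_A(t)=\int_0^t dN_A/Y_A$. For the full sample write $Y$ and $N$.

Let $\tau$ be the $\lceil\varepsilon n\rceil$th largest observation of the full sample, so that $t\le\tau$ exactly when $Y(t)\ge\varepsilon n$. Continue the true and estimated hazards at unit rate after $\tau$:
$$\Lambda^\tau(t)=\Lambda(t\wedge\tau)+(t-\tau)^+,\qquad \Lambda_A(t)=\hat\Lambda_A(t\wedge\tau)+(t-\tau)^+ .$$
For the full sample, $\Lambda_A$ is written $\Lambda_n$. From now on $A$ has at least $n-m$ elements, so $Y_A\ge\varepsilon n/2$ on $[0,\tau]$ for large $n$.

Let $K$ be the kernel with Fourier transform
$$\chi(u)=\frac{b^2}{b^2+u^2}\exp\{-u^2/2+1-\cosh(\varepsilon u)\}.$$
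By Lemma 1 below, $K$ is a probability density for large $n$. It is a symmetric Schwartz function with variance $1+\varepsilon^2+2b^{-2}$ and bounded fourth moment. Let $W$ be its distribution function. To each $y\in[\varepsilon/16,1]$, regarded as a guess of the fraction at risk, attach a bandwidth and a distribution function:
$$h=h(y)=\{d/(ny)\}^{1/2},\qquad W_y(x)=W((x-d)/h).$$

Let $D$ denote differentiation. For $t\ge s\ge0$ define
$$\Phi_{A,y}(t\mid s)=\Big[\prod_{z}\Big(1+\frac{D}{Y_A(z)}\Big)W_y\Big]\big((t-\tau)^+-(s-\tau)^+\big), \tag{2.2}$$
where $z$ runs over the deaths of $A$ in $(s,t\wedge\tau]$. Put $\Phi_{A,y}(t\mid s)=0$ for $t<s$. This is the distribution function of a *signed* measure of total mass one. Roughly, the operator shifts $W_y$ by the estimated hazard accumulated since $s$ and subtracts the sampling variance of that estimate from $h^2$. Negative mass can appear when the bandwidth is too small.

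A *design* is a vector $\mathbf y=(y_1,\dots,y_k)\in[\varepsilon/16,1]^k$. It defines a signed measure on paths $0=t_0\le t_1\le\dots\le t_k$,
$$M_{A,\mathbf y}(d\mathbf t)=\prod_{j=1}^k\Phi_{A,y_j}(dt_j\mid t_{j-1}).$$
It also defines a completely known probability law $P_{\mathbf y}$, that of the partial sums
$$\ell_j=\sum_{l\le j}\{d+h(y_l)V_l\}^+,\qquad j=1,\dots,k,$$
where the $V_l$ are independent with density $K$. In all such sequences, terms with index $j\le0$ are taken to be $0$, and terms with index $j>k$ to be $\infty$.

## 3. SUBSAMPLE METHODS: BANDWIDTH SELECTION AND CONFIDENCE LIMITS

Bandwidths are chosen from a pilot subsample $B$ of size $m$. Define the design $\mathbf y(B)$ by
$$z_j=\inf\{t:\hat\Lambda_B(t)>jd+2\varepsilon\},\qquad y_j(B)=\max\{\varepsilon/4,\ Y_B(z_j)/m-2\varepsilon\}, \tag{3.1}$$
with $Y_B(\infty)=0$. One further design, $\mathbf y^*=(\varepsilon/16,\dots,\varepsilon/16)$, deliberately oversmooths.

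The width of a band is described by a *label* $\kappa\in\{-k,\dots,k\}^k$. With $j=j(q)=\lceil q/d\rceil$, let $C_{\mathbf y}(\kappa)$ be the $P_{\mathbf y}$-probability that
$$\ell_{j-\kappa_j}<q\le\ell_{j+\kappa_j}\quad\text{for all }q\in[q_0,q_1]. \tag{3.2}$$
This probability is $0$ for $\kappa\equiv-k$ and $1$ for $\kappa\equiv k$.

Fix a continuous positive weight function $\omega$ on $(0,\infty)$. The choices $\omega(v)=1+v$ and $\omega(v)=v^{1/2}$ give the Hall–Wellner and equal precision shapes. For real $c$, let $\kappa(\mathbf y,c)$ have coordinates
$$\Big\lfloor \frac{c}{d\sqrt n}\ \omega\Big(\sum_{l\le j}d/y_l\Big)\Big\rfloor,$$
truncated to $[-k,k]$. As $c$ increases, these labels form a finite increasing chain along which $C_{\mathbf y}$ rises from $0$ to $1$. Let $\nu_{\mathbf y}$ be the mixture of the last member with $C_{\mathbf y}<1-\alpha$ and its successor for which
$$\sum_\kappa\nu_{\mathbf y}(\kappa)C_{\mathbf y}(\kappa)=1-\alpha. \tag{3.3}$$
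For $\mathbf y^*$ a different distribution $\nu^*$ is used. It spreads mass $\min(\alpha,1-\alpha)$ uniformly over all labels and divides the rest between $\kappa\equiv-k$ and $\kappa\equiv k$ so that (3.3) holds.

Now average over all pilots:
$$\mathbb M=\Big(1-\frac1n\Big)\binom nm^{-1}\sum_{|B|=m}M_{B^c,\mathbf y(B)}\otimes\nu_{\mathbf y(B)}\ +\ \frac1n\,M_{\{1,\dots,n\},\mathbf y^*}\otimes\nu^*. \tag{3.4}$$
Theorem 1 shows that $\mathbb M$ is a probability measure. Draw $(T_1,\dots,T_k,\kappa)$ from it. With $j=j(q)$, the confidence limits are
$$L^-(p)=\min(T_{j-\kappa_j},\tau),\qquad L^+(p)=\begin{cases}T_{j+\kappa_j},&T_{j+\kappa_j}\le\tau,\\ \infty,&\text{otherwise.}\end{cases} \tag{3.5}$$
One-sided limits are obtained by dropping one inequality in (3.2) and the corresponding limit in (3.5).

## 4. SOME EXACT AND ASYMPTOTIC RESULTS

The coverage result is stated first.

**Theorem 1.** *There is an $n_0$, depending only on $\alpha$ and $p_1$, such that the following hold for $n\ge n_0$.*

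*(i) For every sample, $\mathbb M$ is a probability measure.*

*(ii) For every continuous $F_0$ and all censoring times independent of the lifetimes,*
$$1-\alpha\ \le\ P\{L^-(p)<Q(p)\le L^+(p)\text{ for all }p\in[p_0,p_1]\}\ \le\ 1-\alpha+P\{Y(Q(p_1))<n^{0.98}\}.$$

*(iii) Under random censorship, the last term is at most $\exp(n^{0.99})(1-\eta)^n$, where $\eta=P\{X_1\ge Q(p_1)\}$.*

The effect of choosing the bandwidths from the data is included in these bounds. The censoring distribution may have atoms, and $F_0$ may be singular.

The next theorem shows that this accuracy costs nothing to first order. Put
$$S(u)=P\{\Lambda(X_1)\ge u\},\qquad v(q)=\int_0^q du/S(u).$$
For a standard Brownian motion $Z$, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{q_0\le q\le q_1}|Z(v(q))|/\omega(v(q))$. The absolute value is omitted in the one-sided case.

**Theorem 2.** *Assume random censorship with fixed $H$, fixed continuous $F_0$, and $P\{F_0(X_1)>p_1\}>0$. Then*
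$$\sup_{p_0\le p\le p_1}\Big|\Lambda_n(L^\pm(p))-\Big\{q\pm\frac{c_\alpha\,\omega(v(q))}{\sqrt n}\Big\}\Big|=o_P(n^{-1/2}).$$
*If also $p_0=p_1=p$ and $F_0$ has derivative $f_0>0$ at $Q(p)$, the two-sided interval satisfies*
$$\sqrt n\{L^+(p)-L^-(p)\}\to 2z_{\alpha/2}\,\sigma_p\quad\text{in probability},\qquad \sigma_p^2=(1-p)^2v(q)/f_0^2,$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ point of the standard normal distribution.*

Thus the limits agree to first order with those obtained by inverting the usual Gaussian band, and this is the sense in which they are called efficient. The constant $\sigma_p^2$ is the asymptotic variance of the PL quantile and of the smooth estimator of Padgett and Thombs (1988). The one-sided limit $L^+(p)$ with $\alpha=1/2$ is a point estimator whose median bias is exponentially small.

It remains to ask whether the error can be removed. Fix $p$ and $0<\eta<1-p$. Let $\mathcal P(\eta)$ be the class of random censorship models with $F_0$ continuous and $P\{X_1\ge Q(p)\}\ge\eta$. For any confidence set $I_n$, randomized or not, put
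$$\mathcal E_n=\sup_{\mathcal P(\eta)}|P\{Q(p)\in I_n\}-(1-\alpha)|.$$
Call $(I_n)$ *consistent* if $P(t\in I_n)\to0$ whenever $F_0$ is continuous, $P\{F_0(X_1)>p\}>0$, and $F_0(t)<p$.

**Theorem 3.** *(i) There are an absolute constant $C_0$ and numbers $\gamma(a)>0$, $0<a\le1$, with the following property. Consider a random censorship model with $F_0$ continuous, and a point $t>0$ with $\Lambda(t)=q-a$ and $P(X_1\ge t)\ge\eta e^{2a}$. Then, for every $n$ and every $I_n$,*
$$|P(t\in I_n)-(1-\alpha)|\le\mathcal E_n^{\gamma(a)}\exp\{C_0\,n\,P(X_1\ge t)\}.$$

*(ii) Every consistent sequence has $\mathcal E_n\ge e^{-Cn\eta}$ for all large $n$. The constant $C$ depends only on $p$ and $\eta$, and only on $p$ when $\eta\le(1-p)/2$.*

By (i), an exactly distribution-free set covers each such false value $t$ as often as it covers the true quantile. The interval (3.5) is consistent by Theorem 2. Hence, for $\eta\le(1-p)/2$, the best attainable value of $-\log\mathcal E_n$ has the order of $n\eta$, the expected number at risk at the quantile.

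Some limitations should be noted. The constants in the upper and lower exponents are not shown to agree, and the lower bound concerns one quantile rather than a band. The exponents of Section 2 were chosen for ease of proof, $n_0$ is very large, and (3.4) is not offered as a practical algorithm. The theorems establish what accuracy is possible.

## APPENDIX: PROOFS OF THEOREMS

In the lemmas and the proof of Theorem 1, $n$ exceeds a threshold depending only on $\alpha$ and $p_1$.

**Lemma 1.** *Take at most $n$ numbers $\rho_l\in(0,n^{-0.17}]$, possibly none. Put $\lambda=\sum\rho_l^2$, $\Theta=n^{0.05}(1+\lambda)$, and*
$$G(u)=\prod_l(1+iu\rho_l)e^{-iu\rho_l},\qquad g(x)=\frac1{2\pi}\int e^{iux}G(u)\chi(u)\,du .$$
*Then $|g(x)|\le e^{-b|x|+\Theta}$ for all $x$. If $\lambda\le1$ or $x\ge\Theta$, then also $g(x)\ge e^{-b|x|-\Theta}$.*

*Proof.* Let $\Gamma$ be bounded and analytic on the strip $|\operatorname{Im}u|\le2b$. Moving the contour to $\operatorname{Im}u=\pm2b$, with the sign of $x$, gives
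$$\frac1{2\pi}\int\frac{e^{iux}\,b^2\,\Gamma(u)}{b^2+u^2}\,du=\frac b2e^{-b|x|}\{\Gamma(\pm ib)+r\},\qquad |r|\le e^{-b|x|}\int\frac{b\,|\Gamma(s\pm2ib)|}{\pi(b^2+s^2)}\,ds. \tag{A.1}$$
The function $g$ is real and corresponds to $\Gamma(u)=G(u)\exp(-u^2/2+1-\cosh\varepsilon u)$.

For $u=s+iz$ one has $|1+iu\rho|^2\le\exp(-2z\rho+|u|^2\rho^2)$, so $|G(u)|\le e^{\lambda|u|^2/2}$. On the strip, $\operatorname{Re}\cosh\varepsilon u\ge\frac12\cosh\varepsilon s$. Also $\cosh\varepsilon s\ge ns^2\ge\lambda s^2$ when $|s|\ge4\varepsilon^{-1}\log n$. Hence, on the strip,
$$\log|\Gamma|\le1+2b^2(1+\lambda)+8\lambda\varepsilon^{-2}\log^2n\le\Theta/2 .$$
Since $e^{-w^2}\le(1-w)e^w\le1$ for $|w|\le\frac12$, one also has $e^{-b^2\lambda}\le\Gamma(\pm ib)\le e^{b^2}$. Now (A.1) gives the upper bound. For $x\ge\Theta$ it gives $|r|\le e^{-\Theta/2}\le\frac12e^{-b^2\lambda}$, and the lower bound follows.

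Suppose $\lambda\le1$. Write $\Gamma=\Gamma_0R$ with $\Gamma_0(u)=e^{-(1-\lambda)u^2/2}$. On the strip, $|\Gamma_0|\le e^{2b^2}$ and $|R|\le e^{4b^2+1}$. For $|u|\le\varepsilon^{-1/2}$, Taylor expansion gives
$$\log R(u)=O\Big(|u|^3\sum\rho_l^3+\varepsilon^2|u|^2\Big)=O(\varepsilon).$$
The remaining part of the contour has mass $O(b\varepsilon^{1/2})$ under the Cauchy density in (A.1). Let $g_0$ be the function corresponding to $\Gamma_0$. Applying (A.1) to $\Gamma-\Gamma_0$ gives
$$|g(x)-g_0(x)|\le\tfrac b2e^{-b|x|}\,O(b\varepsilon^{1/2}e^{6b^2}).$$
Now $g_0$ is the Laplace density $\frac b2e^{-b|x|}$ convolved with a centered normal law of variance $1-\lambda$. By Jensen's inequality, $g_0(x)\ge\frac b2e^{-b|x|-b}$. Since $e^{b^2}=n^{o(1)}$, it follows that $g\ge g_0/2$. ///

With no $\rho_l$ present, $g=K$, so $K$ is positive.

Let $w_{A,y}(s,t)$ be the density of $\Phi_{A,y}(dt\mid s)$ with respect to the following measure, which does not depend on $A$: a unit mass at $s$, a unit mass at each death of the full sample in $(s,\tau]$, and Lebesgue measure on $(s\vee\tau,\infty)$. The density vanishes at deaths $t>s$ not belonging to $A$. Write $\mu=\Lambda_A(t)-\Lambda_A(s)$, and let $\mu^\circ\le\mu$ be the part of $\mu$ due to jumps.

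**Lemma 2.** *One has $|w_{A,y}(s,t)|\le\exp\{-b|\mu-d|/h+n^{0.08}(1+\mu^\circ/d)\}$. Suppose further that*
$$Y_A(z)\ge(1+\varepsilon)ny\ \text{ at every death $z\in(s,\tau]$ of $A$ with }\Lambda_A(z)-\Lambda_A(s)\le2d. \tag{A.2}$$
*Then, except at deaths $t>s$ not belonging to $A$,*
$$w_{A,y}(s,t)\ge\exp\{-b|\mu-d|/h-n^{0.08}(1+\mu^\circ/d)\}.$$

*Proof.* For jumps $a_l=1/Y_A(z_l)$ put $\rho_l=a_l/h$, so that $\rho_l\le2n^{-0.18}$. Fourier inversion gives
$$\Big[\prod(1+a_lD)W_y'\Big](x)=h^{-1}g\Big(\frac{x+\sum a_l-d}{h}\Big).$$
The density therefore takes three forms.

- At $t=s$ it is $W(-d/h)$. The bounds follow by integrating those of Lemma 1.
- At a death $t\in(s,\tau]$ of $A$ with jump $a$, it is $(a/h)\,g((\mu'-d)/h)$. Here $\mu'=\mu-a$, and $g$ uses the deaths in $(s,t)$.
- At $t>s\vee\tau$ it is $h^{-1}g((\mu'-d)/h)$. Here $\mu'=\mu$, and $g$ uses the deaths in $(s,\tau]$.

In the last two cases $\lambda\le2\mu^\circ/(\varepsilon d)$, and the factors $a/h$, $1/h$ and $e^{\pm ba/h}$ lie between $1/n$ and $n$. Lemma 1 then gives the upper bound.

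For the lower bound, the alternative in Lemma 1 must be checked. If $\mu'\le(1+\varepsilon)d$, then (A.2) gives $\lambda\le\mu'/\{(1+\varepsilon)nyh^2\}\le1$. Otherwise, using $\lambda\le2\mu'/(\varepsilon d)$,
$$\frac{\mu'-d}{h}\ge\frac{\varepsilon\mu'}{2h}\ge\frac{n^{0.17}\mu'}{8d}\ge\frac{3n^{0.07}\mu'}{d}\ge\Theta .\qquad ///$$

Since $\Lambda_A(\tau)\le1+\log n$, along any path
$$\sum_{j=1}^k n^{0.08}(1+\mu_j^\circ/d)\le n^{0.69}. \tag{A.3}$$
In particular, all the signed measures above have total variation bounded by a constant depending on $n$ but not on the sample.

**Lemma 3.** *Condition on the censoring times and on the lifetimes outside $A$, and let $\mathbf y$ be a function of these. For bounded measurable $f$,*
$$E\int f(\Lambda^\tau(t_1),\dots,\Lambda^\tau(t_k))\,M_{A,\mathbf y}(d\mathbf t)=\int f\,dP_{\mathbf y}.$$

*Proof.* Apply $\Lambda$ to all lifetimes and censoring times. Almost surely this preserves the order of each death relative to every other observation. The image of $M_{A,\mathbf y}$ under $\Lambda^\tau$ is then the measure built from the transformed sample. So assume $\Lambda(t)=\Lambda^\tau(t)=t$.

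Let $\mathcal F_t$ be generated by the conditioning variables and the history of $A$ up to $t$. Then $N_A$ has intensity $Y_A$, and $\tau$ is a stopping time. For a finite stopping time $\sigma$, real $u$, and $t\ge\sigma$, put
$$R_t=e^{-iu(t\wedge\tau-\sigma\wedge\tau)}\prod_z\{1+iu/Y_A(z)\},$$
the product being over the deaths of $A$ in $(\sigma,t\wedge\tau]$. Then $|R_t|\le(1+|u|)^n$ and
$$dR_t=iuR_{t-}1(\sigma<t\le\tau)\,Y_A(t)^{-1}\{dN_A(t)-Y_A(t)dt\}.$$
Hence $E(R_{\sigma+x}\mid\mathcal F_\sigma)=1$ for $x\ge0$.

If $W_y$ in (2.2) is replaced by $\phi(x)=e^{iux}$, the value at $s=\sigma$, $t=\sigma+x$ is $e^{iux}R_{\sigma+x}$. Its conditional mean is $\phi(x)$. By Fubini's theorem the same is true for every Schwartz function $\phi$. Take $\phi=W_y-W_y(\cdot-c)$ and let $c\to\infty$. Bounded convergence gives
$$E\{\Phi_{A,y}(\sigma+x\mid\sigma)\mid\mathcal F_\sigma\}=W_y(x),\qquad x\ge0. \tag{A.4}$$
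The right side is the distribution function of $(d+hV)^+$, where $V$ has density $K$. Because total variations are bounded, (A.4) extends to integrals of bounded $\mathcal F_\sigma\otimes$Borel measurable functions.

Consider the last factor of $M_{A,\mathbf y}$. On $\{t_{k-1}\le\tau\}$, the measure of $(t_1,\dots,t_{k-1})$ is a finite sum of point masses, indexed by the ranks of the deaths visited. In each term $t_{k-1}$ is a stopping time, at which the weight and the earlier $t_j$ are known, so (A.4) applies. On $\{t_{k-1}>\tau\}$, the identity $\Phi_{A,y}(t_{k-1}+x\mid t_{k-1})=W_y(x)$ holds without taking expectations.

Thus the last step may be replaced by an independent increment $\{d+h(y_k)V_k\}^+$. Integrating it out and using induction on $k$ completes the proof. ///

Call a pilot $B$ *balanced* if $|Y_B/m-Y/n|$ and $|N_B/m-N/n|$ are everywhere at most $n^{-0.07}$.

**Lemma 4.** *Fix any sample, and write $A=B^c$.*

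*(a) The total variation of $\Lambda_A-\Lambda_n$ is at most $5n^{-0.08}$.*

*(b) The fraction of unbalanced pilots is at most $4n\exp(-2n^{0.76})$.*

*(c) If $B$ is balanced and $\Lambda_A(s)\le(j-1)d+\varepsilon$, then (A.2) holds with $y=y_j(B)$.*

*Proof.* (a) The deaths of $B$ contribute at most $m/(\varepsilon n)$. Those of $A$ contribute $\sum(1/Y_A-1/Y)\le m\sum_{l\ge\varepsilon n/2}l^{-2}$.

(b) In sampling $m$ items without replacement, a sample proportion differs from the population proportion by more than $x$ with probability at most $2e^{-2mx^2}$ (Hoeffding, 1963). At most $2n$ nontrivial proportions are involved.

(c) For $t\le\tau$,
$$\hat\Lambda_B(t)-\Lambda_n(t)=\int_0^t\Big(\frac m{Y_B}-\frac nY\Big)\frac{dN_B}m+\int_0^t\frac nY\,d\Big(\frac{N_B}m-\frac Nn\Big).$$
The first term is at most $2n^{-0.07}/\varepsilon^2$ in absolute value. By summation by parts the second is at most $2n^{-0.07}/\varepsilon$. Both bounds are $o(\varepsilon)$.

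A death $z$ as in (A.2) has $\Lambda_A(z)\le(j+1)d+\varepsilon$. With (a), this gives $\hat\Lambda_B(z)\le jd+2\varepsilon$, so $z\le z_j$. Therefore
$$Y_A(z)/n\ge\max\{\varepsilon/2,\ Y_B(z_j)/m-\varepsilon\}\ge(1+\varepsilon)y_j(B).\qquad ///$$

**Proof of Theorem 1(i).** The total mass of $\mathbb M$ is one, so only its sign is at issue. Fix a path and put
$$\Xi=\sum_j|\Lambda_n(t_j)-\Lambda_n(t_{j-1})-d|.$$
Let $\Xi_A$ be the same sum formed with $\Lambda_A$, where $A=B^c$. By Lemma 4(a), $|\Xi_A-\Xi|\le5n^{-0.08}$.

Let $w^*$ and $w_B$ be the densities at this path of $M_{\{1,\dots,n\},\mathbf y^*}$ and $M_{A,\mathbf y(B)}$. The design $\mathbf y^*$ always satisfies (A.2), and its bandwidth is $h^*=4n^{-0.79}$. Every bandwidth selected by (3.1) is at most $h^*/2$. Lemma 2 and (A.3) give
$$w^*\ge\exp(-b\Xi/h^*-n^{0.69}),\qquad |w_B|\le\exp(-2b\Xi_A/h^*+n^{0.69}).$$
Consequently
$$|w_B|\le w^*\exp(-b\Xi/h^*+n^{0.72}). \tag{A.5}$$

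If $\Xi>\varepsilon/2$, then $b\Xi/h^*\ge n^{0.77}/8$, and $|w_B|\le w^*\exp(-n^{0.75})$ for every $B$.

If $\Xi\le\varepsilon/2$, then $\Xi_A\le\varepsilon$, so $\Lambda_A(t_{j-1})\le(j-1)d+\varepsilon$ for all $j$. By Lemmas 4(c) and 2, $w_B\ge0$ for every balanced $B$. The other pilots are controlled by (A.5) and Lemma 4(b).

In both cases,
$$\binom nm^{-1}\sum_B\max(-w_B,0)\le w^*\exp(-n^{0.75}). \tag{A.6}$$
At every label, the last term of (3.4) has density at least
$$n^{-1}\min(\alpha,1-\alpha)(2k+1)^{-k}w^*\ge w^*\exp(-n^{0.62}).$$
This exceeds the bound (A.6), so $\mathbb M\ge0$. ///

**Proof of Theorem 1(ii) and (iii).** Put $\ell_j=\Lambda^\tau(T_j)$. Applying Lemma 3 to each term of (3.4) shows that the law of $(\ell,\kappa)$ is a mixture of the laws $P_{\mathbf y}\otimes\nu_{\mathbf y}$ and $P_{\mathbf y^*}\otimes\nu^*$. By (3.3), the event (3.2) has probability exactly $1-\alpha$.

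Fix $p$. If $Q(p)\le\tau$, then by (2.1) the inequalities in (3.2) for this $q$ are equivalent to $L^-(p)<Q(p)\le L^+(p)$. If $Q(p)>\tau$, then $L^-(p)<Q(p)$ automatically, and $q\le\ell_{j+\kappa_j}$ forces $L^+(p)=\infty$. So (3.2) implies coverage, and the two events agree when $Q(p_1)\le\tau$. This proves (ii).

Under random censorship, $Y(Q(p_1))$ is binomial with parameters $n$ and $\eta$, and $1-\eta\ge p_1$. With $r=\lceil n^{0.98}\rceil$,
$$P\{Y(Q(p_1))<r\}\le\binom nr(1-\eta)^{n-r}\le(n/p_1)^r(1-\eta)^n .$$
This gives (iii). ///

**Proof of Theorem 2.** As in Lemma 3, assume $\Lambda(t)=t$ for the first assertion. Choose $\beta>0$ with $S(q_1+\beta)>0$. For $\zeta>0$, let $\mathcal G$ be the set of $(\mathbf t,\kappa)$ satisfying
$$t_k<\tau,\qquad \max_j|\Lambda_n(t_j)-jd|\le\frac{2\zeta}{\sqrt n},\qquad \sup_q|\sqrt n\,d\,\kappa_{j(q)}-c_\alpha\omega(v(q))|\le\zeta .$$
On $\mathcal G$, the indices used in (3.5) lie in $[1,k]$ for large $n$. Since $d\sqrt n\to0$, it suffices to show that $E\,\mathbb M(\mathcal G)\to1$.

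By (A.6), the negative parts in (3.4) have total mass at most $\exp(-n^{0.75})$. By exchangeability it is therefore enough to fix $B=\{1,\dots,m\}$, $A=B^c$ and $\mathbf y=\mathbf y(B)$, and to show that the positive part of $M_{A,\mathbf y}\otimes\nu_{\mathbf y}$ gives $\mathcal G$ mass at least $1-o_P(1)$.

*Properties of the sample.* With probability tending to one, $B$ is balanced and $\tau>q_1+\beta$. Uniformly on $[0,q_1+\beta]$ and in probability, $Y_A/n$ and $Y_B/m$ converge to $S$, while $\hat\Lambda_A$ and $\hat\Lambda_B$ converge to the identity. Hence, uniformly in $j\le k$,
$$z_j=jd+o_P(1),\qquad y_j=S(z_j)+o_P(1),\qquad \sum_{l\le j}d/y_l=v(jd)+o_P(1). \tag{A.7}$$
The last relation uses only that $1/S$ is monotone and bounded on this interval.

In the natural filtration of the full sample, $\Lambda_A-\Lambda_n$ is a martingale. Its predictable variation at $q_1+\beta$ is
$$\int_0^{\tau\wedge(q_1+\beta)}\frac{Y_B}{Y_AY}\,dt=O\Big(\frac m{\varepsilon^2n^2}\Big)=o(1/n).$$
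By Doob's inequality,
$$\sup_{t\le q_1+\beta}|\Lambda_A(t)-\Lambda_n(t)|=o_P(n^{-1/2}). \tag{A.8}$$

*Moments of one step.* Let $\Psi'$ be a Schwartz function, and let polynomials $f,\tilde f$ satisfy $f=\tilde f-a\tilde f'$. Integration by parts gives
$$\int_0^\infty f\Psi'=a\Psi'(0)\tilde f(0)+\int_0^\infty\tilde f\,(\Psi+a\Psi')'.$$
Apply this successively to the jumps $a_l$ of $\Lambda_A$ after $s$, starting from $\Psi=W_y$. Each application splits off the next atom of $\Phi_{A,y}(\cdot\mid s)$. The polynomials $x$ and $x^2$ become $x+\sum a_l$ and $(x+\sum a_l)^2+\sum a_l^2$. With $\xi=(d+hV)^+$, it follows that
$$\int\mu\,d\Phi_{A,y}=E\xi,\qquad \int\Big(\mu^2+\sum_{(s,t]}a_l^2\Big)d\Phi_{A,y}=E\xi^2. \tag{A.9}$$
Here $\operatorname{Var}\xi\le h^2\{1+o(1)\}$, and Lemma 1 gives $0\le E\xi-d\le\exp(-n^{0.1})$.

*The path.* Given the sample, generate $t_1,t_2,\dots$ by the transitions $\Phi_{A,y_j}$, stopping as soon as $|\Lambda_A(t_j)-jd|>\zeta/\sqrt n$. By Lemmas 4(c) and 2, every transition used is a probability distribution.

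Before stopping, $s=t_{j-1}=jd+o_P(1)$ uniformly, and $\Lambda_A(\tau)-\Lambda_A(s)\ge\beta/2$. Lemma 2 and (A.3) then give $\int(\mu-\mu^\circ)\,d\Phi_{A,y_j}=o(d)$. Also $\sum a_l^2\ge\mu^\circ/Y_A(s)$. By (A.9), the conditional variance of the $j$th increment $\mu$ is at most
$$\frac dn\Big\{\frac1{y_j}-\frac n{Y_A(s)}+o_P(1)\Big\}\le\frac dn\Big\{\frac1{S(jd+\vartheta)}-\frac1{S(jd-\vartheta)}+o_P(1)\Big\},$$
where $\vartheta=o_P(1)$ and the remainders depend only on the sample. Since $1/S$ is monotone and bounded on the relevant range, these bounds sum to $o_P(1/n)$.

The accumulated excess of the conditional means over $d$ is at most $k\exp(-n^{0.1})$. By Doob's inequality, the chain is stopped with conditional probability $o_P(1)$. In view of (A.8), with probability tending to one all unstopped paths satisfy the first two conditions defining $\mathcal G$.

*The label.* Under $P_{\mathbf y}$ the increments are independent, and the $V_l$ have bounded fourth moments. By (A.7) and the functional central limit theorem for triangular arrays, the process $\sqrt n(\ell_j-jd)$, indexed by $u=jd$, is asymptotically equicontinuous and has the limit $Z(v(u))$. Thus, for fixed $c$ and $\kappa=\kappa(\mathbf y,c)$,
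$$\sqrt n\,(\ell_{j\pm\kappa_j}-q)\Rightarrow Z(v(q))\pm c\,\omega(v(q))$$
jointly and uniformly in $q$, in probability with respect to the pilot.

The supremum defining $c_\alpha$ is a continuous functional of Brownian motion, so its support is an interval. Its $(1-\alpha)$-quantile is therefore unique. For $c'<c_\alpha<c''$ it follows that, with probability tending to one,
$$C_{\mathbf y}(\kappa(\mathbf y,c'))<1-\alpha<C_{\mathbf y}(\kappa(\mathbf y,c'')).$$
The labels charged by $\nu_{\mathbf y}$ then lie between these two. With (A.7), this gives the third condition defining $\mathcal G$ and proves the first assertion.

Finally, on the hazard scale $\sqrt n(\Lambda_n-\Lambda)$ converges weakly to the continuous process $Z\circ v$ (Andersen et al., 1993, Section IV.1). For one quantile, $c_\alpha\omega(v(q))=z_{\alpha/2}v(q)^{1/2}$. Hence $\Lambda(L^\pm)-q=O_P(n^{-1/2})$ and
$$\sqrt n\{\Lambda(L^+)-\Lambda(L^-)\}\to2z_{\alpha/2}v(q)^{1/2}$$
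in probability. Since $\Lambda'(Q(p))=f_0/(1-p)>0$, the second assertion follows. ///

**Proof of Theorem 3(i).** Choose $\delta\in(0,t)$ so small that $a'=q-\Lambda(t-\delta)$ lies in $[a,3a/2]$. Put $y'=P(X_1>t-\delta)$. For $z\ge0$, $\theta\in[0,1]$ and $s\in(0,1]$, modify the model on $(t-\delta,t)$ as follows, with $u$ running linearly from $0$ to $1$ over each half of this interval.

- On the first half, the lifetime and censoring survival functions equal their values at $t-\delta$ multiplied by $\{1-(1-e^{-z})u\}^{\theta}$ and $\{1-(1-e^{-z})u\}^{1-\theta}$, respectively.
- On the second half there is no censoring, and the lifetime survival function falls by the further factor $1-(1-s)u$.

Both distributions are unchanged on $[0,t-\delta]$, as are their conditional laws on $[t,\infty)$. One observation then has law
$$P_{z,\theta,s}=P|_{\{X\le t-\delta\}}+y'\{(1-e^{-z})R_\theta+e^{-z}(1-s)R'+e^{-z}sR''\}. \tag{A.10}$$
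Here $R_\theta$ is the law of a uniform time in the first half, marked as a death with probability $\theta$. The law $R'$ is that of a uniform death in the second half, and $R''=P(\cdot\mid X\ge t)$.

Let $\psi$ be the conditional probability, given the sample, that $t\in I_n$. Define
$$\Psi(z,\theta,s)=\int\{\psi-(1-\alpha)\}\,dP_{z,\theta,s}^{\otimes n}.$$
By (A.10), $\Psi$ extends to an entire function of $(z,s)$. For $|z|\le8$ and $|s|\le e^8$, the complex measure (A.10) has total variation at most $1+C_0y'$, with $C_0$ absolute. So $|\Psi|\le M=e^{C_0ny'}$ there.

Take $z\in[0,a/2]$ and $s=e^{\theta z-a'}<1$. The modified lifetime distribution is continuous and has $p$th quantile exactly $t$. The probability of being at risk at $t$ is $y'e^{-z}s\ge y'e^{-2a}\ge\eta$. Therefore
$$|\Psi(z,\theta,e^{\theta z-a'})|\le\mathcal E_n,\qquad 0\le z\le a/2 .$$

Let $2\gamma>0$ be the harmonic measure of the slit $[0,a/2]$, seen from $2\pi i$, in the slit disc $\{|z|<8\}\setminus[0,a/2]$. It depends only on $a$. By the two-constants theorem (Ransford, 1995, Section 4.3), an analytic function bounded by $M$ on the disc and by $\mathcal E_n$ on the slit is bounded by $\mathcal E_n^{2\gamma}M^{1-2\gamma}$ at $2\pi i$.

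At $z=2\pi i$ the coefficient of $R_\theta$ in (A.10) vanishes. Thus $\Psi(2\pi i,\theta,s)=\Psi(0,\theta,s)$ is a polynomial $\Psi_0(s)$ that does not depend on $\theta$, and
$$|\Psi_0(e^{2\pi i\theta-a'})|\le\mathcal E_n^{2\gamma}M\qquad\text{for all }\theta\in[0,1].$$
These points fill the circle $|s|=e^{-a'}$. By the maximum principle the same bound holds on $|s|=e^{-2}$, while $|\Psi_0|\le M$ on $|s|=e^2$. Hadamard's three-circles theorem gives $|\Psi_0(1)|\le\mathcal E_n^{\gamma}M$.

As $\delta\downarrow0$, the law $P_{0,\theta,1}$ tends in total variation to the original law, and $y'\to P(X_1\ge t)$. The inequality follows. ///

**Proof of Theorem 3(ii).** Put $a=\min\{q/2,\ \log2,\ \log((1-p)/\eta)\}$ and $t=q-a$. Let $F_0$ be standard exponential, and let $H$ put mass $\eta e^a/(1-p)$ at $q+1$ and the rest at $0$. Then $P(X_1\ge t)=\eta e^{2a}\le4\eta$, and consistency gives $P(t\in I_n)\to0$. By part (i), for large $n$,
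$$\mathcal E_n^{\gamma(a)}\ge\tfrac12(1-\alpha)e^{-4C_0n\eta}.$$
So $C=5C_0/\gamma(a)$ will do. When $\eta\le(1-p)/2$, the number $a$ depends only on $p$. ///
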